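# Polylogarithmic Width Suffices for Trained Networks to Compute the NTK Gaussian Process Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvo-Ordoñez, Palla and Ciosek [1] showed that an infinitely wide network, trained with a penalty on its distance from initialization, computes the posterior mean of the Neural Tangent Kernel Gaussian process (NTK-GP) with observation noise. We prove that a very narrow network can compute the same posterior. For analytic activations, at any fixed depth and input dimension, a width polylogarithmic in the number $N$ of observations suffices. The error is a small fraction of the posterior standard deviation at every test point, and the posterior covariance is recovered with small relative error. The gain comes from a data-independent initialization in which each neuron carries a fixed multiplier. For one hidden layer of softplus or tanh units on the sphere in $\mathbb R^d$, with a free label scale, the optimal width is $\Theta((\log N)^{3(d-1)/2})$, whereas Gaussian initialization needs $N^{\Omega(1)}$ neurons.

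## 1 Introduction

Jacot, Gabriel and Hongler [2] related the training of wide networks to kernel regression. The main result of [1] brings observation noise into this picture: the penalty $\beta_N\|\theta-\theta_0\|^2$ corresponds to noise variance $\sigma^2=N\beta_N$. Its proof assumes that the network is linear in its parameters. A follow-up paper [3] justifies this for a fixed dataset, with error $\tilde O(n^{-1/2})$ at width $n$. The guarantees we know of that track the sample size need a width polynomial in $N$.

This leaves two questions. First, how fast must the width grow with $N$? The posterior contracts as data accumulate, so the error should be measured against the posterior standard deviation. Second, does a network of that width also give the correct epistemic uncertainty?

We show that polylogarithmic growth is enough for both purposes. The target is the usual NTK-GP of the infinitely wide Gaussian network, the loss is that of [1], and every weight is trained. What we change is the initialization. Each layer is a weighted quadrature rule for the corresponding infinite layer, and the factor $1/\sqrt n$ is replaced by a fixed multiplier for each neuron.

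**Contributions.** We prove the equivalence of [1] for deep nonlinear networks of polylogarithmic width, with no assumption on the placement of the inputs. When the labels may be rescaled, the error on a fixed dataset decays like $\exp(-n^{c})$ instead of $n^{-1/2}$. We give a relative-error guarantee for a covariance estimator. Finally, we prove a width lower bound that is tight for one hidden layer and tight up to a square at greater depth.

## 2 Preliminaries

**Networks.** Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$. A network with $L$ hidden layers of width $n$ has parameters $\theta=(W^1,\dots,W^{L+1})$ and fixed multipliers $\pi^l_j\ge0$:
$$X^0=(x,1),\qquad h^l=W^lX^{l-1},\qquad X^l=\Big(\big(\sqrt{\pi^l_j}\,\phi(h^l_j)\big)_{j\le n},\,1\Big),\qquad f=W^{L+1}X^L .$$
The *standard initialization* has $\pi^l_j=1/n$ and independent $\mathcal N(0,1)$ weights. We assume that $\phi$ is non-constant and that $|\phi^{(r)}|\le C^r r!$ on $\mathbb R$ for all $r\ge1$. Softplus, tanh, sigmoid, SiLU and GELU qualify. The experiment in [1] uses softplus with $L=d=2$.

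Let $V^l$ be $W^l$ without its bias column. The gradient $J(x;\theta)=\nabla_\theta f(x;\theta)$ is
$$J=\bigoplus_{l=1}^{L+1}B^l\otimes X^{l-1},\qquad B^{L+1}=1,\qquad B^l_j=\sqrt{\pi^l_j}\,\phi'(h^l_j)\,\big((V^{l+1})^\top B^{l+1}\big)_j. \tag{1}$$
We write $J(x)=J(x;\theta_0)$.

**Neural Tangent Kernel.** Put $K^1(x,x')=1+x\cdot x'$ and $\Pi^{L+1}=1$. For a centred Gaussian process $G$ with covariance $K^l$, let
$$K^{l+1}=1+\mathbb E\,\phi(G(x))\phi(G(x')),\qquad \dot K^l=\mathbb E\,\phi'(G(x))\phi'(G(x')),\qquad \Pi^l=\dot K^l\Pi^{l+1}.$$
The infinite-width NTK of the standard initialization is $\Theta=\sum_{l=1}^{L+1}K^l\Pi^l$ [2]. Its reproducing kernel Hilbert space is denoted by $\mathcal H$.

**Gaussian Processes.** Given inputs $\mathbf x=(x_1,\dots,x_N)$, labels $y$ and noise variance $\sigma^2>0$, the NTK-GP posterior has mean and covariance
$$\mu_p(x)=\Theta(x,\mathbf x)(\Theta(\mathbf x,\mathbf x)+\sigma^2I)^{-1}y,$$
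$$\Sigma_p(x,x')=\Theta(x,x')-\Theta(x,\mathbf x)(\Theta(\mathbf x,\mathbf x)+\sigma^2I)^{-1}\Theta(\mathbf x,x').$$
Its standard deviation is $s(x)=\Sigma_p(x,x)^{1/2}$. We write $\hat\mu_p,\hat\Sigma_p$ for the same formulas with the kernel $J(x)\cdot J(x')$.

Constants $C,c>0$ depend only on $\phi,L,d$ and may change from line to line. The parameter $\Lambda$ exceeds a sufficiently large such constant. A dataset is *admissible* if $N\le\Lambda$, $N/\sigma^2\le\Lambda$ and $\|y\|\le\sigma\Lambda$. For fixed noise and bounded labels, one can take $\Lambda=O(N)$.

## 3 Method

We run gradient flow $\dot\theta_t=-\nabla\mathcal L(\theta_t)$ from $\theta_0$ on
$$\mathcal L(\theta)=\frac1N\sum_{i=1}^N\Big(\frac{y_i}{\alpha}+f(x_i;\theta_0)-f(x_i;\theta)\Big)^2+\beta_N\|\theta-\theta_0\|^2,\qquad \beta_N=\frac{\sigma^2}N, \tag{2}$$
and predict with $f_t=\alpha\,(f(\cdot\,;\theta_t)-f(\cdot\,;\theta_0))$. For $\alpha=1$ this is Algorithm 1 of [1]. The label scale $\alpha\ge1$ is the device of [4], and we will show how to remove it.

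Algorithm 1 outlines the initialization, and Appendix C specifies it. Earlier work is discussed in Appendix A, and the results of Section 3.1 are proved in Appendix B.

> **Algorithm 1: Quadrature Initialization**
>
> 1. Represent a neuron of the infinite layer $l$ by independent Gaussian processes $G$ and $\Gamma$, with covariances $K^l$ and $\Pi^{l+1}$. These are its forward and backward signals.
> 2. Select finitely many neurons $(G_j,\Gamma_j)$ and multipliers $\pi_j$ that preserve the second moments of $\phi(G)$ and $\phi'(G)\Gamma$.
> 3. Split each neuron into twins $(G_j,\pm\Gamma_j)$.
> 4. Fit each weight matrix so that it produces the signals $G_j$, while its transpose produces the signals $\Gamma_j$.

### 3.1 Aleatoric Noise

**A Narrow Network Converges to the NTK-GP Posterior Mean.** Put $\bar y=y/\sigma$ and $\bar\Theta=\Theta(\mathbf x,\mathbf x)/\sigma^2$. Let $\bar y^\circ$ be the projection of $\bar y$ onto the eigenvectors of $\bar\Theta$ with eigenvalue above $\Lambda^{-18}$. We measure the size of the labels by
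$$R(y)^2=1+\bar y^{\circ\top}(\bar\Theta+I)^{-1}\bar y^\circ .$$
Admissible labels have $R(y)\le2\Lambda$. The projection removes almost all of the noise, so $R(y)$ is polylogarithmic for well-specified data (Lemma B.2).

**Theorem 3.1.** *Let $D=(\log\Lambda)^{3(d-1)/2}$ and $Q=(D\log\Lambda)^C$. For each $\varepsilon\in[\Lambda^{-6},1]$ there is an initialization $(\theta_0,\pi)$, independent of the data, of width*
$$n\le C\min\{D/\varepsilon^2,\ D^2\},$$
*such that the following holds for every admissible dataset, every $R\ge R(y)$ and all $x,x'\in\mathbb S$.*

*(a) We have*
$$|\hat\mu_p(x)-\mu_p(x)|\le\varepsilon R\,s(x),\qquad |\hat\Sigma_p(x,x')-\Sigma_p(x,x')|\le\varepsilon\,s(x)s(x').$$
*For labels drawn from the NTK-GP with noise, $\mathbb E|\hat\mu_p(x)-\mu_p(x)|^2\le\varepsilon^2s(x)^2$.*

*(b) If $\eta\in[\Lambda^{-6},1]$ and $\alpha\ge QR/\eta$, then gradient flow converges and*
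$$|f_\infty(x)-\hat\mu_p(x)|\le\eta R\,s(x).$$
*Moreover, $|f_t(x)-\hat\mu_p(x)|\le\sqrt\eta\,R\,s(x)$ for all $t\ge Q/(\beta_N\eta)$.*

*If training and test points are restricted to a given set $\mathcal X\subset\mathbb S$ of at most $\Lambda$ points, the same holds with an initialization depending on $\mathcal X$ and with constants independent of $d$. In that case $D\le|\mathcal X|$ is the number of eigenvalues of $\Theta(\mathcal X,\mathcal X)$ above $\Lambda^{-C}$.*

**Unscaled Labels.** The point of part (b) is that $\alpha/R$ need only be polylogarithmic, although the linearized loss can have condition number of order $\Lambda$. A scale this small can be exchanged for width.

**Lemma 3.2.** *Given a network of width $n$ and an integer $m\ge1$, there is a network of width $mn$ whose predictor $f_t$ with $\alpha=1$ equals that of the first network with $\alpha=\sqrt m$, for all data and all $t$.*

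**Corollary 3.3.**

*(a) For $\delta\in[1/\Lambda,1]$ and $1\le R\le2\Lambda$, there is a network of width at most $(\log\Lambda)^CR^4/\delta^2$ such that training with $\alpha=1$ gives*
$$|f_\infty(x)-\mu_p(x)|\le\delta\,s(x)\qquad\text{for all }x\in\mathbb S$$
*on every admissible dataset with $R(y)\le R$. In particular, width $(\log\Lambda)^C/\delta^2$ suffices with probability at least $1-\Lambda^{-2}$ when $y=g(\mathbf x)+\mathcal N(0,\sigma^2I)$, where $g$ is drawn from the prior or $\|g\|_{\mathcal H}\le1$.*

*(b) There is a network of width at most $C(\log\Lambda)^{3(d-1)}$ such that training with $\alpha=\Lambda^8$ gives $|f_\infty-\mu_p|\le s/\Lambda$ on $\mathbb S$, for every admissible dataset.*

For a fixed dataset, letting $\Lambda\to\infty$ in (b) gives error $\exp(-cn^{1/(3d-3)})$ at width $n$.

### 3.2 Estimating the Covariance

The estimator in [1] subtracts a fitted term from the prior covariance. To obtain relative error we avoid this subtraction and use the known method of fitting perturbed prior samples [5, 6].

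> **Algorithm 2: Posterior Covariance**
>
> 1. For $k=1,\dots,T$, draw independent standard Gaussian vectors $w_k$ in parameter space and $\xi_k\in\mathbb R^N$.
> 2. Train a predictor $f^{(k)}_\infty$ by (2) on the labels $J(x_i)\cdot w_k+\sigma\xi_{ki}$. Put $e_k(x)=J(x)\cdot w_k-f^{(k)}_\infty(x)$.
> 3. Return $\tilde\Sigma(x,x')=T^{-1}\sum_ke_k(x)e_k(x')$.

**Proposition 3.4.** *Use the network of Theorem 3.1 on $\mathbb S$, with $\varepsilon\ge1/\Lambda$ and $\alpha\ge CQD/\varepsilon$. Let $1\le u\le T\le\Lambda$. For each $x,x'$, with probability at least $1-6e^{-u}-1/\Lambda$,*
$$|\tilde\Sigma(x,x')-\Sigma_p(x,x')|\le C\big(\varepsilon+\sqrt{u/T}\big)\,s(x)s(x').$$

*Proof.* By (6) and Lemma B.2, with probability at least $1-1/\Lambda$ all $T$ label vectors are admissible and have $R(y)^2\le CD$. Theorem 3.1(b) then lets us replace each $f^{(k)}_\infty$ by the corresponding $\hat\mu_p$, changing $e_k(x)$ by at most $\varepsilon s(x)$. After this replacement the $e_k$ are independent centred Gaussian processes with covariance $\hat\Sigma_p$. Apply Bernstein's inequality to their empirical covariances at $(x,x)$, $(x,x')$ and $(x',x')$. Cauchy–Schwarz bounds the effect of the replacement, and Theorem 3.1(a) compares $\hat\Sigma_p$ with $\Sigma_p$. ∎

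The number of predictors needed does not grow with $N$. Lemma 3.2 again permits $\alpha=1$ at polylogarithmic width.

## 4 Lower Bounds

Say that $\phi$ *has a pole* if $\phi'$ continues meromorphically to a closed strip $0\le\operatorname{Im}z\le a$, has exactly one pole there, which is interior, and is bounded away from that pole. Softplus, tanh, sigmoid and SiLU have this property.

**Proposition 4.1.** *Suppose that $\phi$ has a pole, $\sigma=1$, and the inputs are independent and uniform on $\mathbb S$. Say that a method fails if, for some $g$ with $\|g\|_{\mathcal H}\le1$, its prediction from the labels $g(\mathbf x)$ differs from $\mu_p(x)$ by more than $N^{1/5}s(x)$ at some $x$. The following hold with probability tending to one as $N\to\infty$.*

*(a) Every method fails if its prediction is determined by fewer than $c(\log N)^{3(d-1)/2}$ real parameters that depend continuously on the labels.*

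*(b) For $L=1$, the standard initialization and $n\le N^c$, training by (2) fails for every $\alpha\ge1$ and every $t\le\infty$.*

The proof is in Appendix E. Part (a) covers gradient flow stopped at any fixed time, from any fixed initialization and multipliers. With $\Lambda=N$, it forces $n\ge cD$ when $L=1$ and $n\ge c\sqrt D$ in general. The labels in question have $R(y)^2\le2$, so Theorem 3.1 achieves error at most $s(x)/10$, at a fixed time, with width $CD$. The optimal width for one hidden layer is therefore of order $D$. Part (b) shows that the change of initialization gives an exponential saving.

## 5 Conclusions

Regularized training can reproduce the NTK-GP posterior mean and covariance in networks of polylogarithmic width. The result concerns gradient flow and a designed initialization. That initialization is computed once, before any data are seen, but we have not analysed the cost of computing it. The powers of the logarithm grow with $d$, and for $\alpha=1$ also with $L$. For $L\ge2$, the gap between widths $\sqrt D$ and $D$ remains open.

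## Appendix A. Related Work

**Neural Tangent Kernel.** Finite-width versions of the correspondence in [2] appear in [7, 8]. The regularizer in (2) is due to Hu, Li and Yu [9], and its interpretation as observation noise is developed in [1, 3]. Nguyen and Mücke [10] obtain kernel generalization rates for shallow smooth networks, and Zhou et al. [11] do so for deep ones. Both use random initialization and widths polynomial in $N$. They bound prediction risk, whereas we bound the pointwise distance to the posterior.

**Weighted Features.** Importance sampling and quadrature for kernel features are developed in [13, 14, 15]. The closest earlier work on networks is that of Lee et al. [12], who initialize a two-layer ReLU network by leverage score sampling and prove equivalence with ridge regression at polynomial width. Guth et al. [16] build finite layers from infinite-width forward features. Here one weight matrix must realize both the forward and the backward quadrature, and the approximation must survive nonlinear training.

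**Tools.** Twin neurons with opposite output weights are a standard way to make the initial output vanish [4]. We use them in every layer. Cloning neurons appears in [18], and Hermite expansions of deep kernels in [19]. Our path-length estimate adapts Łojasiewicz's argument (see [20]). The Borsuk–Ulam argument for Proposition 4.1(a) follows [22].

## Appendix B. Proofs

For a finitely supported signed measure $\omega$, write $F(\omega)=\int F\,d\omega$ and $\|\omega\|_K^2=\iint K\,d\omega\,d\omega$. Let $|\omega|$ be its total variation norm, and put
$$[\omega]=\|\omega\|_\Theta+\Lambda^{-10}|\omega|.$$
The initialization enters only through the following statement, proved in Appendix C.

**Proposition B.1.** *In either setting of Theorem 3.1, there is a network of the stated width and a number $Q_1=(D\log\Lambda)^C$ such that, for all $\omega$ and all $\|\theta-\theta_0\|\le1/Q_1$,*
$$\big|\|J(\omega)\|^2-\|\omega\|_\Theta^2\big|\le\tfrac{\varepsilon}{20}[\omega]^2, \tag{3}$$
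$$\|J(\omega;\theta)-J(\omega)\|\le\big(Q_1\|\theta-\theta_0\|+\Lambda^{-8}\big)[\omega]. \tag{4}$$

### B.1 Proof of Theorem 3.1(a)

For $b\in\mathbb R^N$ put $\nu_b=\sigma^{-1}\sum_ib_i\delta_{x_i}$, so that $|\nu_b|\le\sqrt\Lambda\|b\|$. On pairs $u=(\omega,b)$, consider the quadratic forms
$$\|u\|^2=\|\omega\|_\Theta^2+\|b\|^2,\qquad \|u\|_\wedge^2=\|J(\omega)\|^2+\|b\|^2 .$$
Let $\mathcal A_x=\{(\delta_x-\nu_b,b):b\in\mathbb R^N\}$ and $\mathcal A_0=\{(-\nu_b,b):b\in\mathbb R^N\}$. On $\mathcal A_x$, the two forms give the mean squared error of the predictor $b\cdot\bar y$ under the two GP models. Let $u_x,\hat u_x$ be their minimizers, with coefficient vectors $b_x,\hat b_x$. Each minimizer is orthogonal to $\mathcal A_0$ in its own form. Gaussian conditioning gives $\mu_p(x)=b_x\cdot\bar y$ and $\Sigma_p(x,x')=\langle u_x,u_{x'}\rangle$, and likewise with hats.

The diagonal of $\Theta$ is a constant that is at least one, so $1\le\|\delta_x-\nu_b\|_\Theta+|\nu_b|$. It follows that $[\omega]\le2\|u\|$ on every $\mathcal A_x$ and on $\mathcal A_0$. For $u,u'$ in any of these sets, polarizing (3) gives
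$$|\langle u,u'\rangle_\wedge-\langle u,u'\rangle|\le\tfrac{\varepsilon}{10}[\omega][\omega']\le0.4\,\varepsilon\|u\|\|u'\|. \tag{5}$$
In particular, $\|\hat u_x\|$ and $\|\hat u_x\|_\wedge$ are at most $2s(x)$. If $A$ is the matrix with rows $J(x_i)/\sigma$, then
$$0.6\,(\bar\Theta+I)\preceq AA^\top+I\preceq1.4\,(\bar\Theta+I). \tag{6}$$

Orthogonality gives $\hat\Sigma_p(x,x')=\langle\hat u_x,u_{x'}\rangle_\wedge$ and $\Sigma_p(x,x')=\langle\hat u_x,u_{x'}\rangle$. The covariance bound follows from (5).

For the mean, let $z=\hat u_x-u_x\in\mathcal A_0$. Then $\|z\|^2=\langle\hat u_x,z\rangle-\langle\hat u_x,z\rangle_\wedge$, so
$$\|(\bar\Theta+I)^{1/2}(\hat b_x-b_x)\|=\|z\|\le0.8\,\varepsilon s(x).$$
Under the GP model $\bar y$ has covariance $\bar\Theta+I$, which proves the mean-square bound. For general labels we get $|(\hat b_x-b_x)\cdot\bar y^\circ|\le0.8\,\varepsilon Rs(x)$.

The remainder $\bar y^\perp=\bar y-\bar y^\circ$ satisfies $[\nu_{\bar y^\perp}]\le(\Lambda^{-9}+\Lambda^{-19/2})\|\bar y\|\le2\Lambda^{-8}$. Orthogonality to $(-\nu_{\bar y^\perp},\bar y^\perp)$, Cauchy–Schwarz and (3) give
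$$|b_x\cdot\bar y^\perp|+|\hat b_x\cdot\bar y^\perp|\le C\Lambda^{-8}s(x). \tag{7}$$
Since $\varepsilon\ge\Lambda^{-6}$, this completes the proof. ∎

### B.2 Proof of Theorem 3.1(b)

**Rescaling.** Take $Q\ge8Q_1\log^2\Lambda$ and put $\gamma=\eta/\log^2\Lambda$. Let $v=\alpha(\theta-\theta_0)$, and write $f_v$ for the corresponding predictor. Put $F(v)=f_v(\mathbf x)/\sigma$ and let $A(v)$ be its Jacobian, so that $A(0)=A$. Define
$$r=\bar y^\circ-F(v),\qquad H(v)=\tfrac12\|r\|^2+\tfrac12\|v\|^2.$$
In the time variable $2\beta_Nt$, the flow is
$$\dot v=-\nabla H+e,\qquad \nabla H=v-A(v)^\top r,\qquad e=A(v)^\top\bar y^\perp .$$

We work in the ball $\|v\|\le4R$ and will show that the flow never leaves it. There the right side of (4) is at most $\gamma[\omega]$, and $\|e\|\le C\Lambda^{-8}\le\gamma$. With $\varrho=F(v)-Av$, for every $b$ we have
$$\|(A(v)-A)^\top b\|\le\gamma[\nu_b],\qquad |b\cdot\varrho|\le4\gamma R[\nu_b],\qquad [\nu_b]\le C(\|A^\top b\|+\|b\|). \tag{8}$$
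The second bound follows by integrating the first along a segment, and the third follows from (6). Taking $b=r$ and absorbing the term $C\gamma[\nu_r]$ gives
$$[\nu_r]\le C\big(\|\nabla H\|+\sqrt H\big). \tag{9}$$

**Comparison with the linear solution.** Put $r^*=(AA^\top+I)^{-1}\bar y^\circ$ and $v^*=A^\top r^*$. By (6), $H^*:=\frac12(\|r^*\|^2+\|v^*\|^2)\le R^2$, and so $[\nu_{r^*}]\le CR$. Define
$$\Delta=H-H^*,\qquad E=\|v-v^*\|^2+\|r-r^*\|^2.$$
The identity $A(v-v^*)=r^*-r-\varrho$ gives $\Delta=\frac12E-r^*\cdot\varrho$. Hence
$$E\le2\Delta+C\gamma R^2. \tag{10}$$
The same identity, together with (8) and (9), gives
$$\begin{aligned}\nabla H\cdot(v-v^*)&=v\cdot(v-v^*)+r\cdot(r-r^*)+r\cdot\varrho-r\cdot(A(v)-A)(v-v^*)\\&\ge\Delta-C\gamma R\big(\|\nabla H\|+\sqrt H\big).\end{aligned}$$
Let $\Delta_0=C_0\gamma R^2$ with $C_0$ a large constant. If $\Delta\ge\Delta_0$, then $\sqrt H\le R+\sqrt\Delta$ yields
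$$\nabla H\cdot(v-v^*)\ge\tfrac12\Delta-C\gamma R\|\nabla H\|. \tag{11}$$
Since $\|v-v^*\|\le6R$, it follows in this case that
$$\|\nabla H\|\ge c\Delta/R\ge2\|e\|,\qquad -\dot\Delta\ge\tfrac12\|\nabla H\|^2. \tag{12}$$

**The trajectory.** Consider the initial interval on which $\Delta\ge\Delta_0$ and $v$ is in the ball. We have $\Delta(0)\le\Lambda^2$ and $\Delta_0\ge\Lambda^{-7}$, so (12) gives
$$\int\|\nabla H\|\,dt\le CR\int\frac{-\dot\Delta}{\Delta}\,dt\le CR\log\Lambda .$$
By (11) and $6R\|e\|\le\Delta/2$, we also have $\frac d{dt}\|v-v^*\|^2\le C\gamma R\|\nabla H\|$. Therefore
$$\|v-v^*\|^2\le2R^2+C\gamma R^2\log\Lambda\le4R^2,$$
and $v$ stays strictly inside the ball. Since $-\dot\Delta\ge c\Delta^2/R^2$, this interval has length at most $C/\gamma\le Q/\eta$.

Afterwards, (12) prevents $\Delta$ from exceeding $\Delta_0$. By (10) we then have $E\le C\gamma R^2$, which keeps $v$ inside the ball for all time. A bounded gradient trajectory of a real analytic function converges to a stationary point, by Łojasiewicz's theorem [20]. Thus the flow converges.

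**Predictions.** Let $\omega=\delta_x-\nu_{\hat b_x}$. Then $[\omega]\le4s(x)$, and orthogonality gives $\hat b_x=AJ(\omega)$. We have
$$f_v(x)-\hat\mu_p(x)=\big(f_v(\omega)-J(\omega)\cdot v\big)+\big(J(\omega)\cdot v-\hat b_x\cdot r\big)-\hat b_x\cdot\bar y^\perp .$$
The first and last terms are at most $C\gamma Rs(x)$ in absolute value, by (4) and (7). The middle term vanishes at $(v^*,r^*)$, so its absolute value is at most $\|\hat u_x\|_\wedge\sqrt E$. After the initial interval this is at most $C\sqrt\gamma Rs(x)$, which proves the finite-time bound.

The middle term also equals $J(\omega)\cdot(v-A^\top r)$. At the limit, $\nabla H=e$ and $H\le CR^2$. Hence $v-A^\top r=(A(v)-A)^\top r+e$ has norm at most $C\gamma R$, by (8) and (9). The total error at the limit is at most $C\gamma Rs(x)\le\eta Rs(x)$. ∎

### B.3 Removing the Label Scale

*Proof of Lemma 3.2.* Replace each neuron by $m$ clones with multipliers $\pi_j^l/m$. Let $U:\mathbb R^n\to\mathbb R^{mn}$ be the isometry that repeats each coordinate $m$ times and divides by $\sqrt m$. Let $U_+=U\oplus1$, and define the isometry
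$$\mathcal U\theta=\big(UW^1,\ UW^2U_+^\top,\ \dots,\ UW^LU_+^\top,\ W^{L+1}U_+^\top\big).$$
At parameters $\sqrt m\,\mathcal U\theta$, the cloned network has features $U_+X^l$ and output $\sqrt m f(\cdot\,;\theta)$. Initialize it at $\sqrt m\,\mathcal U\theta_0$. Its loss is invariant under permutations of the clones of each neuron, so the flow stays in their fixed subspace, which is the range of $\mathcal U$. At $\sqrt m\,\mathcal U\theta$, its loss with $\alpha=1$ is $m$ times the original loss at $\theta$ with $\alpha=\sqrt m$. Hence its trajectory is $\sqrt m\,\mathcal U\theta_t$. ∎

**Lemma B.2.** *Let $N\le\Lambda$, $N/\sigma^2\le\Lambda$ and $D=(\log\Lambda)^{3(d-1)/2}$. If $\bar y$ is centred Gaussian with covariance at most $2(\bar\Theta+I)$, then $\|\bar y\|\le\Lambda/2$ and $R(y)^2\le CD$ with probability at least $1-\Lambda^{-2}$.*

*Proof.* Lemma D.1 with $k=C\log^{3/2}\Lambda$ shows that $\bar\Theta$ has at most $CD$ eigenvalues above $\Lambda^{-18}$. Thus $R(y)^2-1$ is stochastically dominated by twice a chi-squared variable with $CD$ degrees of freedom. It exceeds a suitable multiple of $D$ with probability at most $e^{-D}\le\Lambda^{-3}$.

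Every nonnegative quadratic form $Z$ in a centred Gaussian vector satisfies
$$\mathbb P(Z>u\,\mathbb EZ)\le\sqrt2\,e^{-u/4}, \tag{13}$$
because convexity gives $\mathbb E\exp(Z/(4\mathbb EZ))\le\sqrt2$. Apply this to $\|\bar y\|^2$, whose mean is at most $C\Lambda$. ∎

*Proof of Corollary 3.3.* Take $\varepsilon=\Lambda^{-6}$, so that the width in Theorem 3.1 is at most $CD^2$. For (b), use $R=2\Lambda$ and $\eta=\Lambda^{-6}$. For (a), use $\eta=\delta/(2R)$ and Lemma 3.2 with $m=\lceil(QR/\eta)^2\rceil$. The claim about random labels follows from Lemma B.2. For fixed $g$, apply that lemma to the noise, and note that adding $g(\mathbf x)$ increases $R(y)$ by at most $\|g\|_{\mathcal H}$ and $\|\bar y\|$ by at most $C\sqrt\Lambda$. ∎

## Appendix C. Network Initialization

We first work on a set $\mathcal X\subset\mathbb S$ of $M$ points. Functions on $\mathcal X$ are vectors in $\mathbb R^M$, multiplied entrywise. Kernels are matrices, and $\circ$ is their entrywise product. By the Schur product theorem, $\circ$ is monotone in each positive semidefinite factor. Until Section C.4, constants do not depend on $d$.

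Let $k_0\ge3$ be an integer depending only on $L$, to be fixed in Section C.3, and let $\tau\le1/M$ be sufficiently small. Put
$$\kappa=\tau^{k_0},\qquad p=C\log^2(1/\kappa).$$
Let $P$ project onto the eigenvectors of $\Theta(\mathcal X,\mathcal X)$ with eigenvalue above $\kappa^4$. In this appendix $D\ge1$ denotes its rank.

For $\psi\in\{\phi,\phi'\}$ and $q=K^l(x,x)$, let $c_j$ be the coefficients of $\psi(\sqrt q\,\cdot)$ in the orthonormal Hermite basis. If $G\sim\mathcal N(0,K^l)$ and $\rho=K^l/q$, then
$$\mathbb E\,\psi(G)\psi(G)^\top=\sum_jc_j^2\rho^{\circ j},\qquad \sum_{j\ge m}c_j^2\le Ce^{-c\sqrt m}. \tag{14}$$
The identity is Mehler's formula. For the tail bound, differentiating $r$ times gives $\sum_jc_j^2\,j(j-1)\cdots(j-r+1)\le C^rr!^2$. The tail is therefore at most $(2Cr^2/m)^r$ for $r\le m/2$, and we take $r=\lfloor c\sqrt m\rfloor$.

By (14), each of $K^l,\dot K^l,\Pi^l$ is a power series in $x\cdot x'$ with nonnegative coefficients and a positive constant term. Consequently each is $\preceq C\Theta$. Also, any positive semidefinite $K\preceq C\Theta+\kappa^4I$ satisfies
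$$\operatorname{tr}K(K+\tau^2I)^{-1}\le\operatorname{tr}K(K+\kappa^2I)^{-1}\le D+CM\kappa^2\le D+1. \tag{15}$$

### C.1 Perturbing One Neuron

Define $|u|_K^2=u^\top(K+\tau^2I)^{-1}u$. This is the least $a$ with $uu^\top\preceq a(K+\tau^2I)$. For kernels with bounded diagonals, it follows that
$$\|u\|_\infty\le C|u|_K,\qquad |uu'|_{K\circ K'}\le C|u|_K|u'|_{K'}. \tag{16}$$
For a vector-valued function, $|\cdot|_K^2$ denotes the sum over its coordinates.

**Lemma C.1.** *Let $\psi\in\{\phi,\phi'\}$, $G\sim\mathcal N(0,K^l)$ and $\Psi=\mathbb E\,\psi(G)\psi(G)^\top$. There is a function $S_\psi\ge0$ with $\mathbb ES_\psi(G)\le CD$ such that, for all $g,u\in\mathbb R^M$ with $|u|_{K^l}\le c/\sqrt p$,*
$$|\psi(g)|_\Psi^2\le S_\psi(g),\qquad |\psi(g+u)-\psi(g)|_\Psi^2\le Cp\,S_\psi(g)\,|u|_{K^l}^2 .$$

*Proof.* Put $\psi_r=p^{-r/2}\psi^{(r)}/r!$ and $\Psi_r=\mathbb E\,\psi_r(G)\psi_r(G)^\top$. Since $K^l\succeq\mathbf 1\mathbf 1^\top$, differentiating the Hermite series gives
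$$\Psi_r\preceq\Psi_r\circ(K^l)^{\circ r}=\sum_jc_j^2\,\frac{j(j-1)\cdots(j-r+1)}{p^r\,r!^2}\,\rho^{\circ j}\preceq\Psi+\kappa^4I. \tag{17}$$
To see the last step, note that the fraction is at most one for $j\le p$, and at most $e^{2\sqrt{j/p}}$ for all $j$. As $\rho^{\circ j}\preceq MI$, the terms with $j>p$ contribute at most $CMe^{-c\sqrt p}I\preceq\kappa^4I$.

Define $S_\psi(g)=\sum_{r\ge0}2^{-r}|\psi_r(g)|^2_{\Psi_r}$. Its expectation is at most $2(D+1)$, by (15) and (17). The term $r=0$ gives the first claim.

For $r\ge1$, the matrix $(\Psi_r+\tau^2I)\circ(K^l+\tau^2I)^{\circ r}$ differs from $\Psi_r\circ(K^l)^{\circ r}$ only on the diagonal, and by at most $C^r\tau^2$. By (17) it is $\preceq C^r(\Psi+\tau^2I)$. Hence
$$\Big|\frac{\psi^{(r)}(g)}{r!}\,u^r\Big|_\Psi\le S_\psi(g)^{1/2}\big(C\sqrt p\,|u|_{K^l}\big)^r .$$
The Taylor series of $\psi(g+u)$ converges, since $\|u\|_\infty$ is small. Summing over $r\ge1$ proves the second claim. ∎

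### C.2 Choosing Neurons and Weights

We use the following form of the sparsification theorem of [17]. Given finitely many vectors $z_i\in\mathbb R^m$, with $Z=\sum z_iz_i^\top$, and $\varepsilon'\in(0,1)$, there are weights $w_i\ge0$, at most $\lceil m/\varepsilon'^2\rceil$ of them nonzero, such that
$$(1-\varepsilon')^2Z\preceq\sum w_iz_iz_i^\top\preceq(1+\varepsilon')^2Z.$$
We take $\varepsilon'=c\varepsilon$ with $c$ small.

**Neurons.** Fix $l\le L$. Let $G\sim\mathcal N(0,K^l)$ and $\Gamma\sim\mathcal N(0,\Pi^{l+1})$ be independent. Put $a=\phi(G)$ and $b=\phi'(G)\Gamma$. Their second moment matrices are $K^{l+1}-\mathbf 1\mathbf 1^\top$ and $\Pi^l$. The score
$$S=1+S_\phi(G)+S_{\phi'}(G)+\frac{\|(I-P)a\|^2+\|(I-P)b\|^2}{M\kappa^4}$$
has expectation at most $CD$. Let $\mathcal E$ be the event that $S<\infty$ and
$$G^\top(K^l+\kappa^2I)^{-1}G\le Dp,\qquad \Gamma^\top(\Pi^{l+1}+\kappa^2I)^{-1}\Gamma\le Dp. \tag{18}$$
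By (13) and (15), $\mathbb P(\mathcal E^c)\le Ce^{-p/8}$. Cauchy–Schwarz gives $\mathbb E[(\|a\|^2+\|b\|^2)1_{\mathcal E^c}]\le CMe^{-p/16}\le\kappa^4$.

The vector $z=(Pa,Pb,\sqrt S)$ lies in a space of dimension $2D+1$. The mean of an integrable random vector lies in the convex hull of its values. By Carathéodory's theorem, $\mathbb E[zz^\top1_{\mathcal E}]$ is therefore a nonnegative combination of at most $(2D+1)^2$ values of $zz^\top$ taken on $\mathcal E$. Sparsify this combination. Then replace each remaining neuron by twins $(G,\pm\Gamma)$, each with half its weight. This last step does not affect $aa^\top$, $bb^\top$ or $S$.

We obtain $n\le C\min\{D/\varepsilon^2,D^2\}$ neurons $(G^l_j,\Gamma^l_j)$, each satisfying (18), with multipliers such that
$$\sum_j\pi^l_jS_j\le CD. \tag{19}$$
Layers can be padded to equal width by repeating twins with multiplier zero.

Let $G^l,\Gamma^l$ be the matrices with rows $G^l_j,\Gamma^l_j$. Let $\bar X^l$ have rows $\sqrt{\pi_j^l}\,a_j$ and a final row of ones, and let $\bar B^l$ have rows $\sqrt{\pi_j^l}\,b_j$. Put $\bar X^0=X^0$ and $\bar B^{L+1}=\mathbf 1^\top$.

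Sparsification controls the $P$ components, and (19) controls the $I-P$ components. Thus, for $\omega\in\mathbb R^M$,
$$\big|\|\bar B^l\omega\|-\|\omega\|_{\Pi^l}\big|\le\varepsilon'\|\omega\|_{\Pi^l}+C\sqrt{DM}\,\kappa^2\|\omega\|_2\le\varepsilon'\|\omega\|_{\Pi^l}+\tau\kappa\|\omega\|_2,$$
and likewise for $\bar X^l$ and $K^{l+1}$. Squaring shows that, up to factors $1\pm C(\varepsilon'+\tau)$ in the semidefinite order,
$$(\bar X^l)^\top\bar X^l+\kappa^2I\approx K^{l+1}+\kappa^2I,\qquad(\bar B^l)^\top\bar B^l+\kappa^2I\approx\Pi^l+\kappa^2I. \tag{20}$$
Define $\bar J(x)=\bigoplus_l\bar B^l(x)\otimes\bar X^{l-1}(x)$ and $[\omega]_\tau^2=\|\omega\|_\Theta^2+\tau^2\|\omega\|_2^2$. Take Schur products in (20) and sum over layers. The $\kappa^2I$ terms change only the diagonals, by $O(\kappa^2)$, so
$$\big|\|\bar J(\omega)\|^2-\|\omega\|_\Theta^2\big|\le C(\varepsilon'+\tau)[\omega]_\tau^2. \tag{21}$$

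**Weights.** Set $W_0^l=Y^l+(Z^l,0)$, where the zero is the bias column, $Y^{L+1}=0$, $Z^1=0$, and otherwise
$$Y^l=G^l\big((\bar X^{l-1})^\top\bar X^{l-1}+\kappa^2I\big)^{-1}(\bar X^{l-1})^\top,\qquad Z^l=\bar B^l\big((\bar B^l)^\top\bar B^l+\kappa^2I\big)^{-1}(\Gamma^{l-1})^\top .$$
In each hidden layer, the columns of $G^l$ and $\bar X^l$ take equal values on twins, while those of $\Gamma^l$ and $\bar B^l$ take opposite values. Therefore
$$(Z^l,0)\bar X^{l-1}=0,\qquad (Y^l)^\top\bar B^l=0.$$
So only $Y^l$ acts on the forward features, and only $Z^l$ acts on the backward features.

Each row of $Y^l$ and each column of $Z^l$ solves a ridge regression. For features $X$ and target $g$, the ridge solution $w$ satisfies
$$\|w\|^2+\kappa^{-2}\|g-X^\top w\|^2=g^\top(X^\top X+\kappa^2I)^{-1}g.$$
In our case the right side is at most $2Dp$, by (18) and (20). Since $|u|_K\le\|u\|_2/\tau$, we obtain $\|W_0^l\|_F\le C\sqrt{nDp}$ for all $l$, and for $l\le L$,
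$$|W_0^l\bar X^{l-1}-G^l|_{K^l}+|(V_0^{l+1})^\top\bar B^{l+1}-\Gamma^l|_{\Pi^{l+1}}\le C\sqrt{nDp}\;\kappa/\tau. \tag{22}$$

### C.3 Perturbing the Network

Write $\lesssim$ for an inequality up to a factor $(Dp)^{C_1}$, where $C_1$ depends only on $L$. Other constants are absorbed because $p$ is large. Put $\zeta=\|\theta-\theta_0\|+\kappa/\tau$, and suppose that $\zeta\le(Dp)^{-C_2}$ for a sufficiently large $C_2=C_2(L)$.

Since $n\le CD^2$, all weight matrices have norm $\lesssim1$. By (15), (16), (18), (19) and Lemma C.1, the quantities $|\bar X^l|_{K^{l+1}}$, $|\Gamma^l|_{\Pi^{l+1}}$ and $|\bar B^l|_{\Pi^l}$ are also $\lesssim1$.

*Forward pass.* Suppose that $|X^{l-1}-\bar X^{l-1}|_{K^l}\lesssim\zeta$, which is trivial for $l=1$. The decomposition
$$h^l-G^l=W^l(X^{l-1}-\bar X^{l-1})+(W^l-W_0^l)\bar X^{l-1}+(W_0^l\bar X^{l-1}-G^l)$$
and (22) give $|h^l-G^l|_{K^l}\lesssim\zeta$. Lemma C.1 therefore applies to every neuron. With (19), it gives
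$$\sum_j\pi_j^l\,|\psi(h_j^l)-\psi(G_j^l)|_\Psi^2\lesssim\zeta^2\qquad(\psi=\phi,\phi'). \tag{23}$$
For $\psi=\phi$ we have $\Psi\preceq K^{l+1}$. Hence $|X^l-\bar X^l|_{K^{l+1}}\lesssim\zeta$, which continues the induction.

*Backward pass.* Suppose that $|B^{l+1}-\bar B^{l+1}|_{\Pi^{l+1}}\lesssim\zeta$, which is trivial for $l=L$. The same three-term decomposition gives $|(V^{l+1})^\top B^{l+1}-\Gamma^l|_{\Pi^{l+1}}\lesssim\zeta$. Combine this with (23) for $\psi=\phi'$, using the product rule (16) and $\Pi^l=\dot K^l\circ\Pi^{l+1}$. The result is $|B^l-\bar B^l|_{\Pi^l}\lesssim\zeta$.

Finally, apply (16) to each block of (1), and use $K^l\circ\Pi^l\preceq\Theta$. This gives $|J(\cdot\,;\theta)-\bar J|_\Theta\le(Dp)^{C_2}\zeta$, after enlarging $C_2$ if necessary.

Now fix $k_0=2C_2+2$. For small $\tau$ we have $Dp\le\tau^{-2}$, so $(Dp)^{C_2}\kappa/\tau\le\tau$. Take any $Q_1\ge2(Dp)^{C_2}$. For $\|\theta-\theta_0\|\le1/Q_1$, Cauchy–Schwarz gives
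$$\|J(\omega;\theta)-\bar J(\omega)\|\le\big(Q_1\|\theta-\theta_0\|+\tau\big)[\omega]_\tau. \tag{24}$$

### C.4 Proof of Proposition B.1

For a given set of at most $\Lambda$ points, take $\tau=\Lambda^{-20}$. Then $[\omega]_\tau\le[\omega]$, and (21) and (24) imply (3) and (4).

For the whole sphere, let $\mathcal X$ be a $\Lambda^{-20}$-net with $M\le\Lambda^{20d}$ points, and take $\tau=\Lambda^{-20d}$. Lemma D.1 with $k=C\log^{3/2}\Lambda$ shows that $P$ has rank at most $C(\log\Lambda)^{3(d-1)/2}$.

The width, weights and multipliers are now bounded by powers of $\log\Lambda$. Hence $J(\cdot\,;\theta)$ is $\Lambda$-Lipschitz for $\|\theta-\theta_0\|\le1$. Regarding $\Theta$ as a function of $x\cdot x'$, we also have $\|\delta_x-\delta_{x'}\|_\Theta^2\le\Theta'(1)\|x-x'\|^2$, with $\Theta'(1)$ finite by Lemma D.1.

Given $\omega$, move each atom to a nearest net point, obtaining $\omega'$. This changes $J(\omega;\theta)$ and $\|\omega\|_\Theta$ by at most $\Lambda^{-19}|\omega|\le\Lambda^{-9}[\omega]$, and $[\omega']_\tau\le[\omega]$. Applying (21) and (24) to $\omega'$ proves (3) and (4). ∎

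## Appendix D. The Spectrum of the Kernel

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb S$. Its dimension $D_k$ is of order $k^{d-1}$. Integrals on $\mathbb S$ use the uniform probability measure.

**Lemma D.1.** *As a function of $t=x\cdot x'\in[-1,1]$, the kernel $\Theta$ has $\Theta'(1)<\infty$ and is uniformly within $Ce^{-ck^{2/3}}$ of a polynomial of degree $k$. Consequently, its matrix on any $M$ points has at most $D_k$ eigenvalues above $CMe^{-ck^{2/3}}$.*

*Proof.* Call a power series with nonnegative coefficients *light* if its coefficients beyond index $m$ sum to at most $Ce^{-c\sqrt m}$. Sums and products preserve this property.

The composition in (14) preserves it too. Let $Y_i$ be independent with a light probability generating function $\rho$. Choose $c_1,C_3$ with $\mathbb E\,Y_1e^{c_1\sqrt{Y_1}}\le C_3$. For $u=c_1/\sqrt m$ we have $\mathbb E[e^{uY_1}1_{Y_1\le m}]\le1+C_3u$. Thus, for $j\le m/(2C_3)$,
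$$\mathbb P(Y_1+\dots+Y_j>m)\le j\,\mathbb P(Y_1>m)+e^{-um/2}\le Ce^{-c\sqrt m}.$$
Larger $j$ have total weight at most $Ce^{-c\sqrt m}$ by (14). By induction $\Theta$ is light, and in particular $\Theta'(1)<\infty$.

As in [21], write $t^j=\mathbb E\,T_{|U_j|}(t)$, where $T_i$ are the Chebyshev polynomials and $U_j$ is a simple random walk. Discarding the outcomes $|U_j|>k$ costs at most $2e^{-k^2/(2j)}$. Do this for $j\le k^{4/3}$, and discard the rest of the series of $\Theta$. The last claim holds because a degree-$k$ polynomial in $x\cdot x'$ gives a matrix of rank at most $D_k$. ∎

**Lemma D.2.** *If $\phi$ has a pole, then $\|g\|_{\mathcal H}\le e^{Ck^{2/3}}\|g\|_{L^2}$ for all $g\in\mathcal P_k$ and all large $k$.*

*Proof.* We have $\Theta\succeq c\dot K^1=c\sum_jc_j^2((1+t)/2)^j$, where $c_j$ are the Hermite coefficients of $\phi'(\sqrt2\,\cdot)$. For a standard normal $Z$,
$$\mathbb E\big[\phi'(\sqrt2Z)e^{i\xi Z}\big]=\sum_jc_j\,i^j\,\frac{\xi^je^{-\xi^2/2}}{\sqrt{j!}} .$$
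On the left, shift the contour to the top of the strip. If the pole of $\phi'$ has imaginary part $a_0<a$, the residue has modulus $e^{-a_0\xi/\sqrt2}$ times that of a nonzero polynomial in $\xi$. The shifted integral is $O(e^{-a\xi/\sqrt2})$. So the left side has modulus at least $e^{-C\xi}$ for large $\xi$.

On the right, the squared moduli of the weights are Poisson probabilities with mean $\xi^2$. By Cauchy–Schwarz, indices outside $[\xi^2/2,2\xi^2]$ contribute $O(e^{-c\xi^2})$. Some $j$ in this interval therefore has $c_j^2\ge e^{-C\xi}$. Take $\xi=k^{2/3}$.

By the Funk–Hecke and Rodrigues formulas, the eigenvalue of $((1+t)/2)^j$ on spherical harmonics of degree $m\le j$ is
$$\frac{\Gamma(d-1)}{\Gamma(\frac{d-1}2)}\cdot\frac{j!\;\Gamma(j+\frac{d-1}2)}{(j-m)!\;\Gamma(j+m+d-1)},$$
where $\Gamma$ is here Euler's function. At $m=0$ this is at least $cj^{-d}$, and successive terms have ratio $(j-m)/(j+m+d-1)$. For $m\le k$ it is thus at least $cj^{-d}e^{-Ck^2/j}$. Since $j$ is of order $k^{4/3}$, every eigenvalue of $\Theta$ on $\mathcal P_k$ is at least $e^{-Ck^{2/3}}$. ∎

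## Appendix E. Proof of Proposition 4.1

**The posterior is narrow.** Let $k'=\lceil\log^2N\rceil$, and let $e(x)$ list an orthonormal basis of $\mathcal P_{k'}$, so that $\|e(x)\|^2=D_{k'}$. The matrix $\hat G=N^{-1}\sum_ie(x_i)e(x_i)^\top$ satisfies $\mathbb E\|\hat G-I\|_F^2\le D_{k'}^2/N$. Hence $\hat G\succeq I/2$ with probability tending to one.

On this event put $b_i=N^{-1}e(x_i)^\top\hat G^{-1}e(x)$. Then $\|b\|^2\le2D_{k'}/N$, and $\omega=\delta_x-\nu_b$ annihilates $\mathcal P_{k'}$. Lemma D.1 gives, uniformly in $x$,
$$s(x)^2\le\|\omega\|_\Theta^2+\|b\|^2\le C|\omega|^2e^{-c\log^{4/3}N}+2D_{k'}/N\le(\log N)^C/N .$$
For labels $g(\mathbf x)$ with $\|g\|_{\mathcal H}\le1$, we have $|g(x)-\mu_p(x)|=|g(\delta_x-\nu_{b_x})|\le s(x)$. A method therefore fails if its prediction differs from such a $g$ by at least $\frac12N^{-1/4}$ somewhere.

Choose $k=\lfloor c_2\log^{3/2}N\rfloor$ with $c_2$ small. By Lemma D.2, the set
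$$\mathcal G=\{g\in\mathcal P_k:\|g\|_{L^2}=N^{-1/4}\}$$
lies in the unit ball of $\mathcal H$.

**Part (a).** If there are fewer than $D_k$ parameters, the Borsuk–Ulam theorem gives $g\in\mathcal G$ such that $g$ and $-g$ produce the same parameters. At a point where $|g(x)|\ge N^{-1/4}$, the common prediction differs from one of $\pm g(x)$ by at least $N^{-1/4}$.

**Part (b).** Let $n\le N^{c_3}$. With probability tending to one, every initial weight has modulus at most $\sqrt{3c_3\log N}$. For $\|\theta-\theta_0\|\le1$, each nonconstant coordinate of $J(\cdot\,;\theta)$ is $\psi(w\cdot x+w_0)$ times an affine function of size $O(\log N)$. Here $\psi\in\{\phi,\phi'\}$ and $\|w\|+|w_0|\le C\sqrt{c_3\log N}$.

The function $\psi$ is analytic, with at most linear growth, in a fixed strip. By Bernstein's theorem on Chebyshev approximation, each coordinate is uniformly within
$$(\log N)^C\exp\big(-ck/\sqrt{c_3\log N}\big)$$
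of an element of $\mathcal P_{k-1}$. This is at most $N^{-4}$ if $c_3$ is small.

Since $D_k>D_{k-1}$, there is $g\in\mathcal G$ such that $y=g(\mathbf x)$ is orthogonal to $u(\mathbf x)$ for every $u\in\mathcal P_{k-1}$. In the notation of Appendix B.2, it follows that $\|A(v)^\top y\|\le N^{-2}$, and hence $|y\cdot F(v)|\le N^{-2}\|v\|$, for $\|v\|\le1$. The loss does not increase along the flow, so $\frac12\|v\|^2\le y\cdot F(v)$. By continuity, $\|v\|\le2N^{-2}$ at all times. Thus $f_t=O(1/N)$ uniformly on $\mathbb S$, whereas $|g|\ge N^{-1/4}$ at some point. ∎
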